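\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\X}{{\mathbf X}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\G}{{\mathcal G}}

\begin{document}

\title{\textsf{Uniformly ergodic unilateral fields\\ that cannot be coupled from the past}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Santis and Piccioni showed that a two-point unilateral field can be
coupled from the past if its kernel has a minorization constant
$\delta\geq 1-p_c$, where $p_c$ is the threshold of oriented site
percolation. We prove that this bound is sharp even when uniform
ergodicity is granted and all non-anticipating couplings, of any range,
are allowed. For each $\delta<1-p_c$ we construct a strictly positive
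kernel on a finite set whose field is exactly in equilibrium outside the
first row and column, but for which no coupling that advances one
diagonal at a time succeeds. On a countable set we construct a uniformly
ergodic kernel for which coupling fails on every skeleton.
\end{abstract}

Mathematics Subject Classification 2020: Primary 60K35; Secondary 60G60,
60J05, 65C05.

Key words and phrases: Unilateral fields, Probabilistic cellular automata,
Coupling from the past, Oriented percolation, Non-standard filtrations.

\section{Introduction}

In this paper we ask whether a unilateral field which forgets its boundary
can always be shown to do so by coupling. Let $E$ be a Borel space and $K$
a transition kernel from $E^2$ to $E$. The \emph{parents} of a site
$v\in\mathbb Z^2$ are $v-e_1$ and $v-e_2$. Given boundary conditions
(b.c.'s) on the two half-axes, the \emph{unilateral field} on
$\{1,2,\dots\}^2$ is generated by drawing each $X_v$ from
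$K(\cdot|X_{v-e_1},X_{v-e_2})$ once the values at its parents are known
\cite{Pi}. Read diagonal by diagonal, it is a one-dimensional
probabilistic cellular automaton. The kernel is \emph{uniformly ergodic}
if there is a stationary \emph{equilibrium field} such that, for every
finite box $\Lambda$, the law on $(h,l)+\Lambda$ converges in total
variation to the equilibrium law on $\Lambda$ as $\min(h,l)\to\infty$,
uniformly in the b.c.'s.

De Santis and Piccioni \cite{DP} considered the minorization condition
\begin{equation}\label{minor}
K(\cdot|y_1,y_2)\geq\delta\,\phi(\cdot),\qquad y_1,y_2\in E,
\end{equation}
where $\phi$ is a probability measure. For $\delta\geq\delta_0=1-p_c$ they
obtained both uniform ergodicity and a coupling from the past (CFTP) in the
spirit of \cite{PW}. Below $\delta_0$ ergodicity can fail, since oriented
percolation is itself a unilateral field. Our question is whether
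$\delta_0$ keeps any meaning \emph{once uniform ergodicity is granted}.

Markov chains suggest that it does not. Two independent copies of a
uniformly ergodic chain on a finite set eventually meet. On a general
space, uniform ergodicity is equivalent to the existence of a CFTP for some
skeleton \cite{FT,MG}, a fact which motivates the block algorithms of
\cite[Section 4]{DP}. There are positive results for automata on a finite
alphabet as well. Ergodicity implies CFTP in the monotone case \cite{BS},
and B\'erard \cite{Be1} proved that an exponentially ergodic
one-dimensional automaton with positive rates has a local CFTP on some
skeleton. In the other direction, the envelope algorithm can fail for an
ergodic automaton \cite{BMM}. The closest result to ours is again due to
B\'erard \cite{Be2}: for addition modulo $2$ with small noise, no coupling
made of i.i.d.\ nearest-neighbor update functions merges all initial
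conditions. This does not exclude couplings of longer range, couplings
which vary in space and time, or couplings designed for one pair of initial
conditions.

We show that $\delta_0$ is the exact threshold for all these couplings. Fix
any $\delta<\delta_0$. Theorem \ref{finite} gives a kernel on a finite set,
satisfying (\ref{minor}) with $\phi$ uniform, for which deleting the first
row and column leaves an exact sample of the equilibrium field.
Nevertheless no non-anticipating coupling of two copies, advancing one
diagonal at a time, succeeds. In fact none improves on the elementary
percolation bound by more than a prescribed $\varepsilon$. Theorem
\ref{countable} gives a uniformly ergodic kernel on a countable set,
satisfying (\ref{minor}), for which no skeleton helps, even if its spacing
grows at a prescribed rate. Thus both of the above facts about chains fail
for fields, precisely when $\delta<\delta_0$.

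Two ingredients are borrowed. Tsirelson used finite fields to build a
Markov chain which forgets its past in two steps and resists
non-anticipating coupling; see Ceillier and Leuridan \cite{CL}, who extend
the example. Those chains are not time-homogeneous, and their state spaces
grow without bound in the past. Here the kernel is homogeneous, and
percolation keeps the disagreement alive. Our local rule, a polynomial
fingerprint hidden by a one-time mask, is a device from message
authentication in the tradition of Wegman and Carter \cite{WC}.

Section \ref{s2} defines the couplings. Section \ref{s3} treats finite
state spaces and Section \ref{s4} treats skeletons. Section \ref{s5} shows
that the first phenomenon occurs on an open set of kernels and produces a
non-standard filtration.

\section{Non-anticipating couplings}\label{s2}

For $v=(i,j)$ we call $|v|=i+j$ the \emph{time} of $v$; it may be negative.
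We write $o=(0,0)$, $D_n=\{v:|v|=n\}$, and $\X_n$ for the configuration on
$D_n$. The $\X_n$ form a Markov chain, whose kernel $\Phi$ draws the sites
of the next diagonal independently according to $K$.

A \emph{schedule} is a sequence of integers $T=(0=t_0<t_1<\cdots)$. The
$k$-\emph{skeleton} is the schedule $T_k=(0,k,2k,\dots)$.

\begin{definition}\label{def}
A \emph{coupling along $T$ of depth $t_r$} is a process
$(\X_{-t_i},\X'_{-t_i})$, $i=r,r-1,\dots,0$, adapted to a filtration
$(\G_{-t_i})$, with the following property. For $1\leq i\leq r$, given
$\G_{-t_i}$, the law of $\X_{-t_{i-1}}$ is
$\Phi^{t_i-t_{i-1}}(\X_{-t_i},\cdot)$, and likewise for $\X'$. We set
$$
\beta_T(K)=\liminf_{r\to\infty}\ \sup_{\x,\x'}\ \inf\ P(X_o\neq X'_o),
$$
where the infimum is over the couplings along $T$ of depth $t_r$ started
from the configurations $\x,\x'$ on $D_{-t_r}$.
\end{definition}

No locality, homogeneity or Markov property is required of the coupling,
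and it may depend on $r$, $\x$ and $\x'$. Suppose that a CFTP algorithm
composes independent random maps between consecutive diagonals of $T$, and
that the value at $o$ almost surely ceases to depend on the initial
configuration. Then $\beta_T(K)=0$. In particular, Assumption 4.1 of
\cite{DP}, for any block sizes and any sitewise coupling functions, implies
$\beta_{T_1}(K)=0$.

A \emph{path} is a sequence of sites, each a parent of the next. In
Bernoulli site percolation with parameter $p$, a path is \emph{open} if all
its sites are open. Let $\theta_n(p)$ be the probability that an open path
with $n$ sites ends at $o$, and let $\theta(p)=\lim_n\theta_n(p)$.

\begin{proposition}\label{upper}
If (\ref{minor}) holds, then $\beta_T(K)\leq\theta(1-\delta)$ for every
$T$. If $K$ is uniformly ergodic, then $\beta_T(K)=0$ for some $T$.
\end{proposition}

\begin{proof}
For the first claim use the coupling of \cite{DP}. Each site is closed with
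probability $\delta$, and then both copies take a common value drawn from
$\phi$. Elsewhere both copies apply the same update function. A
disagreement at $o$ requires an open path from $D_{1-t_r}$ to $o$.

For the second claim, choose $t_r$ so large that any two initial
configurations on $D_{-t_r}$ induce laws within $1/r$ of each other on the
finitely many ancestors of $o$ in $D_{-t_{r-1}}$. Couple these laws
maximally, and use common updates afterwards.
\end{proof}

\section{Oriented percolation and failure of coupling}\label{s3}

We use three known properties of oriented site percolation. They go back to
\cite{BG,Du}. For the site model they are Remark 4.6, Theorem 4.3 and
(together with reflection symmetry) Theorem 1 of \cite{HS}.

\begin{itemize}
\item[(P1)] $\theta(p)\downarrow\theta(p_c)=0$ as $p\downarrow p_c$.
\item[(P2)] For $p>p_c$ there is $c>0$ such that, for each finite
$A\subset D_0$, the probability that no infinite open path starts at a
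child of a site of $A$ is at most $e^{-c\,\#A}$. By symmetry the same holds
for infinite open paths ending at a parent of a site of $A$.
\item[(P3)] Say that $u$ \emph{misses} $v$ if an infinite open path starts
at $u$, another ends at $v$, and no open path leads from $u$ to $v$. For
$p>p_c$ there is $\alpha\in(0,1)$ such that
$$
\lim_{n\to\infty}\ \max_{-\alpha n\leq j\leq\alpha n}
P\big(o\text{ misses }(n+j,n-j)\big)=0 .
$$
\end{itemize}

We realize all parameters together through i.i.d.\ variables $U_v$, uniform
on $(0,1)$, calling $v$ \emph{$p$-open} if $U_v<p$. A site $v$ is
\emph{$(p,h)$-fertile} if $U_v<h$ and $v$ lies on a doubly infinite
$p$-open path.

\begin{lemma}\label{fertile}
Let $p>p_c$ and $0<h\leq p$. Let $\varepsilon_k(p,h)$ be the probability
that none of $k^2$ consecutive sites of a diagonal is $(p,h)$-fertile. Then
$\sum_k\varepsilon_k(p,h)<\infty$.
\end{lemma}

\begin{proof}
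Split the sites into $k$ groups of $k$. By (P2), with probability at least
$1-ke^{-ck}$ each group contains a site with a child that starts an
infinite open path. Select one such site per group; this involves only
later diagonals. Retain the selected sites with $U_v<h$, and apply (P2) to
them backwards. This gives
$\varepsilon_k(p,h)\leq ke^{-ck}+(1-h+he^{-c})^k$.
\end{proof}

A random set $M$ is \emph{$\eta$-sparse} if $P(A\subset M)\leq\eta^{\#A}$
for every finite $A$. We need to know that percolation survives the removal
of a sparse set, even one chosen with full knowledge of the open sites. The
proof is a block and contour argument of the usual kind \cite{Du}.

\begin{lemma}\label{robust}
For $p>p_c$ and $\varepsilon>0$ there is $\eta=\eta(p,\varepsilon)>0$ with
the following property. Let a Bernoulli$(p)$ field and an $\eta$-sparse set
$M\subset\mathbb Z^2$ have an arbitrary joint law. Then, with probability
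at least $\theta(p)-\varepsilon$, an infinite open path avoiding $M$ ends
at $o$.
\end{lemma}

\begin{proof}
Fix $0<\gamma<1/16$. Take integers $N$ and $n$, with $n$ large compared
with $N$, and put $j_n=\lfloor\alpha n/2\rfloor$. For
$z\in\mathbb N^2=\{0,1,\dots\}^2$ let
$$
o_z=-z_1(n+j_n,n-j_n)-z_2(n-j_n,n+j_n),
$$
$$
W_z=\{o_z+(j,-j):0\leq j<N\},\qquad R_z=o_z+\{-3n,\dots,3n\}^2 .
$$
Call a site \emph{rooted} if it is the midpoint of an open path of $2n$
steps. Call $z$ \emph{good} if two conditions hold: $W_z$ contains a rooted
site; and an open path leads from $u$ to $v$ whenever
$u\in W_{z+e_1}\cup W_{z+e_2}$ is rooted and $v\in W_z$ ends an open path
of $n$ steps. This event depends only on the sites of $R_z$.

By Lemma \ref{fertile} we can fix $N$ so that the first condition fails
with probability at most $\gamma/2$, for all $n$. By (P3) and
$\theta_n(p)\to\theta(p)$, the second fails with probability at most
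$\gamma/2$ for large $n$. Fix such an $n$, with $j_n\geq\alpha n/4$, and
put $\eta=\gamma/(6n+1)^2$.

Call $z$ \emph{blocked} if it is not good or if $R_z$ meets $M$. If $R_z$
meets $R_{z+\Delta}$, then $\Delta_1+\Delta_2\in[-6,6]$ and
$\Delta_1-\Delta_2\in[-24/\alpha,24/\alpha]$. Hence among any $m\geq1$
vertices there are $m'\geq m/C$ with disjoint boxes, where $C$ depends only
on $\alpha$. If these are all blocked, then at least half of them are not
good, or at least half of their boxes meet $M$. Each alternative has
probability at most $2^{m'}\gamma^{m'/2}$, the first by independence and
the second by sparseness. So the blocked vertices form a $\zeta$-sparse
set, with $\zeta=(4\sqrt\gamma)^{1/C}$.

Suppose that $0$ is not blocked, but only finitely many vertices can be
reached from it by unblocked paths. The outer boundary of the union of the
unit squares centered at these vertices is a circuit around $0$, of some
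length $m\geq4$. Half of its edges are top or right sides of such squares.
The vertices just across these edges are blocked, and there are at least
$m/4$ of them. Thus the probability that no infinite unblocked path starts
at $0$ is at most $\zeta+\sum_{m\geq4}m3^m\zeta^{m/4}$. This is less than
$\varepsilon$ if $\gamma$ was chosen small enough.

Finally, suppose that $0=z^0,z^1,\dots$ is an infinite unblocked path and
that an infinite open path ends at $o$. Put $u_0=o$, and choose a rooted
$u_i\in W_{z^i}$ for each $i\geq1$. An open path leads from $u_{i+1}$ to
$u_i$. It lies in $R_{z^i}$, so it avoids $M$. Concatenating these paths
proves the lemma.
\end{proof}

We now define the kernel. Fix $0<\delta<\delta_0$ and $\varepsilon>0$, and
put $p=1-\delta$ and $\eta=\eta(p,\varepsilon)$. Let $F$ be a field with
$q$ elements, where $4/(q-1)<\eta$, and let
$$
E=(F\setminus\{0\})\times F\times F .
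$$
In a state $(a,b,s)$ we call $a$ the \emph{key}, $(a,b)$ the
\emph{message} and $s$ the \emph{mask}. For $y=(y_1,y_2)\in E^2$, with
$y_i=(a_i,b_i,s_i)$, set
$$
f_y(a)=s_1+a_1a+b_1a^2+a_2a^3+b_2a^4,\qquad
S(y)=\{(a,b,s)\in E:b=f_y(a)\},
$$
\begin{equation}\label{kernel}
K(\cdot|y)=\delta\,\mathrm{Unif}(E)+(1-\delta)\,\mathrm{Unif}(S(y)).
\end{equation}
The mask makes the new message uniform for an observer two diagonals back.
A coupling, however, must fix the masks before the new keys are drawn, and
by then it is too late to use them. The next two lemmas make these
statements precise.

\begin{lemma}\label{exact}
For the kernel (\ref{kernel}), $\Phi^2(\x,\cdot)$ is the uniform product
measure for every $\x$. The field with i.i.d.\ uniform b.c.'s is
stationary. The law of the field on $\{(i,j):i,j\geq2\}$ does not depend on
the b.c.'s.
\end{lemma}

\begin{proof}
The number $K(\{z\}|y_1,y_2)$ depends neither on the mask of $z$ nor on
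that of $y_2$. Its average over $s_1$ is $1/\#E$. So is its average over
$b_2$, because keys are nonzero.

Given $\X_0$ and the messages on $D_1$, the masks on $D_1$ are therefore
i.i.d.\ uniform. Each of them affects a different single site of $D_2$, so
$\X_2$ is i.i.d.\ uniform.

With i.i.d.\ uniform b.c.'s, averaging over row $0$ shows that row $1$ is
i.i.d.\ uniform and independent of the vertical boundary. Hence the
quadrant shifted by $e_2$ again has i.i.d.\ uniform b.c.'s. The same holds
for $e_1$, and stationarity follows.

For the last claim, write the law on $\{1,\dots,m\}\times\{1,\dots,n\}$,
with $m,n\geq2$, as a product with one factor $K$ for each site. Sum over
the masks in column $1$ and row $1$. Each mask occurs only in the factor of
the site to its right. So the factors of column $2$, and those of the sites
$(i,1)$ with $i\geq2$, become constants. The factors of column $1$ involve
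only the b.c.'s and the messages of column $1$. The remaining factors, with
$i\geq3$ and $j\geq2$, involve neither. Summing over the messages of column
$1$ thus contributes only a normalizing constant.
\end{proof}

If the messages of $y$ and $y'$ differ in at least one of the two
positions, then $f_y-f_{y'}$ is a nonzero polynomial of degree at most $4$.
For all $y$, and all such $y'$, we obtain
\begin{equation}\label{sep}
K(S(y)|y)>p,\qquad K(S(y)|y')<\eta .
\end{equation}
Indeed, the first quantity equals $p+\delta/q$, and the second is at most
$4p/(q-1)+\delta/q$.

\begin{lemma}\label{lower}
Let a kernel on $E$ satisfy (\ref{sep}). Consider a coupling along $T_1$ of
depth $r$, in which the sites of $D_{-r}$ carrying equal messages in the
two copies form an $\eta$-sparse set. Then
$P(X_o\neq X'_o)\geq\theta(p)-\varepsilon$.
\end{lemma}

\begin{proof}
Write $Y_v=(X_{v-e_1},X_{v-e_2})$. Take i.i.d.\ uniform variables $V_v$,
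independent of the coupling. For $-r<|v|\leq0$, declare $v$ open if
$$
X_v\in S(Y_v)\quad\text{and}\quad V_v<p/K(S(Y_v)|Y_v).
$$
Declare any other site open if $V_v<p$. For $-r<n\leq0$, given $\G_{n-1}$
and the earlier $V$'s, the sites of $D_n$ are open independently with
probability $p$. So the open sites form a Bernoulli$(p)$ field.

Let $M$ consist of the sites of $D_{-r}$ with equal messages, together with
the sites $v$, $-r<|v|\leq0$, such that the messages differ at some parent
of $v$ and $X'_v\in S(Y_v)$. Given $\G_{n-1}$, the variables $X'_v$,
$v\in D_n$, are independent. By (\ref{sep}), the sites of $D_n$ therefore
belong to $M$ independently, each with probability at most $\eta$.
Successive conditioning shows that $M$ is $\eta$-sparse.

Consider an open path from $D_{-r}$ to $o$ which avoids $M$. The messages
differ at its first site. If they differ at one site and $v$ is the next,
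then $X_v\in S(Y_v)$ and $X'_v\notin S(Y_v)$. Membership of $S(Y_v)$
depends only on the message, so the messages differ at $v$ too. Hence
$X_o\neq X'_o$, and Lemma \ref{robust} gives the bound.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{finite}
Let $0<\delta<\delta_0$ and $\varepsilon>0$. There is a kernel $K$ on a
finite set, satisfying (\ref{minor}) with $\phi$ uniform, such that:
\begin{itemize}
\item[(i)] for all b.c.'s the field on $\{(i,j):i,j\geq2\}$ has exactly the
equilibrium law, and in particular $K$ is uniformly ergodic;
\item[(ii)] $\beta_{T_1}(K)\geq\theta(1-\delta)-\varepsilon$.
\end{itemize}
Consequently, for every $\delta\in(0,1)$, the supremum of $\beta_{T_1}(K)$
over the uniformly ergodic kernels on finite sets which satisfy
(\ref{minor}) equals $\theta(1-\delta)$. It vanishes if and only if
$\delta\geq\delta_0$.
\end{theorem}

\begin{proof}
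Take the kernel (\ref{kernel}). Lemma \ref{exact} gives (i). Lemma
\ref{lower}, applied to initial configurations whose messages differ at
every site, gives (ii). The rest follows from Proposition \ref{upper} and
(P1).
\end{proof}

\section{A kernel for which no skeleton can be coupled}\label{s4}

The kernel (\ref{kernel}) is trivially coupled along $T_2$, since each mask
is used one step after its creation. To defeat longer skeletons we let
messages and masks travel for a long time before they are read. We use
infinitely many \emph{generations} with increasing travel times, each
producing a fingerprint of the generation above it. Generation $k$ travels
only through $p_k$-open sites, with $p_k\downarrow p_c$. High generations
can therefore go far, but by (P1) they are rarely seen in a fixed window.

Fix $0<\delta<\delta_0$ and a nondecreasing function
$g:\mathbb N\to\mathbb N$. Choose nonincreasing sequences $p_k\to p_c$ and
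$h_k\to0$, with $0<h_k\leq p_c<p_k\leq1-\delta$, such that
\begin{equation}\label{slow}
\sum_{k\geq1}\varepsilon_k(p_{k+1},h_{k+1})<\infty .
\end{equation}
By Lemma \ref{fertile}, it suffices to keep $(p_k,h_k)$ constant over long
enough stretches. For integers $L_1<L_2<\cdots$ with $L_k\geq k^2$, put
$\ell_k=L_1+\dots+L_k$ and
$$
W_k=\{(-\ell_k+j,-\ell_k-j):1\leq j\leq k^2\},
$$
$$
O_k=\{(L_k+j,L_k-j):-k^2\leq j\leq k^2\}.
$$
Then $W_k-W_{k+1}\subset O_{k+1}$. Using (P3), choose the $L_k$ inductively
so large that $2L_{k+1}\geq g(2\ell_k)$ and, at parameter $p_{k+1}$,
\begin{equation}\label{miss}
P(\text{some }u\in W_{k+1}\text{ misses some }v\in W_k)\leq2^{-k}.
\end{equation}

A \emph{$\kappa$-lineage} of a site $v$ is a sequence
$v=v_\kappa,v_{\kappa+1},\dots$ such that, for all $k\geq\kappa$, we have
$U_{v_k}<h_k$ and $v_k-v_{k+1}\in O_{k+1}$, and a $p_{k+1}$-open path leads
from $v_{k+1}$ to $v_k$.

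\begin{lemma}\label{lineage}
For all large $\kappa$, the origin has a $\kappa$-lineage with probability
at least $1/(2\kappa^2)$.
\end{lemma}

\begin{proof}
By (\ref{slow}) and (\ref{miss}), for large $\kappa$ the following holds
with probability at least $1/2$: for every $k\geq\kappa$, the set $W_k$
contains a $(p_{k+1},h_{k+1})$-fertile site $v_k$, and the event in
(\ref{miss}) does not occur. Since $p_k$ and $h_k$ are nonincreasing, the
$v_k$ then form a lineage. As $\#W_\kappa=\kappa^2$, translation invariance
gives the claim.
\end{proof}

Next we describe the state space. Let $F_k$ be the field with $2^{k^3}$
elements, and let $F_0=\{0\}$. A \emph{letter} of generation $k\geq1$ is a
triple $(a,b,s)$, with message $(a,b)\in F_k^2$ and masks
$s=(s_w)_{w\in O_k}\in F_{k-1}^{O_k}$. A state is an array
$$
x=\big(x^k(w):\ k\geq1,\ w\in\mathbb N^2,\ |w|<2L_k\big),
$$
where each $x^k(w)$ is a letter of generation $k$ or a blank $*$, and only
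finitely many entries are not blank. The set $E$ of states is countable. At
a site $v$, the entry $x^k(w)$ is meant to hold the letter born at $v-w$.

The number of lists $\lambda\in(F_{k+1}^2\cup\{*\})^{O_{k+1}}$ is at most
$2^{d_k}$, where
$$
d_k=(2(k+1)^3+1)\,\#O_{k+1}=O(k^5).
$$
We can thus assign to these lists distinct polynomials $f_\lambda$ over
$F_k$, of degree at most $d_k$ and with zero constant term.

Given parent states $y_1,y_2$ and $w\in\mathbb N^2$ with
$1\leq|w|\leq2L_k$, the \emph{received} entry $\rho^k(w)$ is the first of
$y_1^k(w-e_1)$, $y_2^k(w-e_2)$ which is defined and not blank. If there is
none, it is $*$. To sample $x$ from $K(\cdot|y_1,y_2)$, draw independent
uniform \emph{auxiliary variables} $U\in(0,1)$, $a^k\in F_k$ and
$s^k\in F_{k-1}^{O_k}$, $k\geq1$. Then apply the following rules for each
$k$.

\begin{itemize}
\item For $w\neq0$, set $x^k(w)=\rho^k(w)$ if $U<p_k$, and $x^k(w)=*$
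otherwise.
\item If $U\geq h_k$, set $x^k(0)=*$. If $U<h_k$, a letter is \emph{born}:
\begin{equation}\label{birth}
x^k(0)=(a^k,b^k,s^k),\qquad b^k=f_\lambda(a^k)+\sigma .
\end{equation}
Here $\lambda$ lists the messages, or blanks, of the entries
$\rho^{k+1}(w)$, $w\in O_{k+1}$. The term $\sigma\in F_k$ is the sum, over
those $w\in O_{k+1}$ with $\rho^{k+1}(w)\neq*$, of the mask of
$\rho^{k+1}(w)$ which has index $w$.
\end{itemize}

Since $h_k\to0$, only finitely many letters are born, so $x\in E$. If
$U\geq p_1$ then $x$ is entirely blank, so (\ref{minor}) holds with $\phi$
a point mass. Now let $u$ be later than the initial diagonal. By induction,
the entry $\rho^k(v-u)$ received at $v$ is either blank or the letter of
generation $k$ born at $u$. It is the latter exactly when $U_u<h_k$ and
some path from $u$ to $v$ has all its sites before $v$ $p_k$-open.

\begin{lemma}\label{ergodic}
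The kernel $K$ is uniformly ergodic.
\end{lemma}

\begin{proof}
Start from a configuration $\x$ on $D_0$. Fix $\kappa$, a time
$n\geq4L_\kappa$ and a finite set $I\subset D_n$. We claim that
\begin{equation}\label{tv}
\sup_{\x,\x'}\ \sup_A\ \big(P^{\x}(X_I\in A)-P^{\x'}(X_I\in A)\big)
\leq\#I\cdot\theta_n(p_\kappa).
\end{equation}

Let $B$ be the finite set of pairs $(k,v)$ such that $k<\kappa$, the site
$v$ is in $I$ or is an ancestor of a site of $I$, $|v|>n-2L_k$, and a
letter of generation $k$ is born at $v$ from a list $\lambda$ which is not
entirely blank. For $k<\kappa$ and $|v|>n-2L_k$, the sites of $v-O_{k+1}$
have positive time. Hence the field $\mathbf U=(U_v)$ determines $B$, and
also which masks enter each sum $\sigma$. For $(k,v)\in B$ call the first
of these masks, in a fixed order, the \emph{pivot} of $(k,v)$. The mask
with index $w$ of a letter born at $u$ is used only at $u+w$, so distinct
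pairs have distinct pivots.

Condition on $\mathbf U$ and on all the other auxiliary variables except
the pivots. The pivots remain independent and uniform. The letter carrying
the pivot of $(k,v)$ is no longer stored from time $|v|\leq n$ onwards. The
pivot enters the value $b^k$ at $v$ additively, and that value is not read
before time $|v|+2L_k>n$. Thus the values $b^k$ indexed by $B$ are
conditionally independent and uniform, whatever $\x$ is. All the remaining
data of generations $k<\kappa$ on $I$ are functions of the conditioning
variables alone: these are the blanks, the keys, the masks, and the values
$b^k$ computed from entirely blank lists.

The generations $k\geq\kappa$ on $I$ are determined by $\x$ and the
conditioning variables. They evolve without reference to lower generations,
and they are erased at every site which is not $p_\kappa$-open. So they do
not depend on $\x$ unless a $p_\kappa$-open path leads from $D_1$ to $I$.
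Outside this event the conditional law of $X_I$ does not depend on $\x$,
which proves (\ref{tv}).

Letting $n\to\infty$ and then $\kappa\to\infty$, we see from (P1) that the
left side of (\ref{tv}) tends to $0$ when $\#I$ is fixed. Any finite box is
generated from a finite part of an earlier diagonal. Hence the set of its
possible laws, for arbitrary initial laws on $D_{-n}$, has total variation
diameter tending to $0$. These sets decrease with $n$, so they converge to
a single law. The limits are consistent and translation invariant, and
define a stationary field. Finally, when $h$ and $l$ are large, the
ancestors of $(h,l)+\Lambda$ on the $n$ preceding diagonals lie in the
quadrant. For all b.c.'s the law on $(h,l)+\Lambda$ then belongs to the
corresponding set of laws, and uniform ergodicity follows.
\end{proof}

\begin{theorem}\label{countable}
Let $0<\delta<\delta_0$ and let $g:\mathbb N\to\mathbb N$ be nondecreasing.
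There is a uniformly ergodic kernel $K$ on a countable set, satisfying
(\ref{minor}), such that $\beta_T(K)>0$ for every schedule with
$t_{i+1}\leq g(t_i)$ for all large $i$. In particular, for $g(t)=2t$, we
have $\beta_{T_k}(K)>0$ for every $k\geq1$.
\end{theorem}

\begin{proof}
Take the kernel constructed above. By Lemma \ref{ergodic}, only the bound
on $\beta_T$ remains to be proved. Suppose that $t_{i+1}\leq g(t_i)$ for
$i\geq i_0$. Fix $\kappa$ so large that Lemma \ref{lineage} applies,
$2L_\kappa\geq t_{i_0}$, and
\begin{equation}\label{small}
\sum_{k\geq\kappa}(2k^3+1)\,4^{\#O_{k+1}}\,d_k\,2^{-k^3}
\leq\frac1{4\kappa^2}.
\end{equation}
This is possible because the summand is $2^{-k^3+O(k^2)}$.

For $k\geq\kappa$ put $n_k=2(\ell_k-\ell_\kappa)$. In a $\kappa$-lineage of
$o$, the site $v_k$ belongs to
$$
Q_k=-(O_{\kappa+1}+\dots+O_k)\subset D_{-n_k},
$$
where $Q_\kappa=\{o\}$ and $\#Q_k\leq2k^3+1$. Let $\tau_k$ be the first
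term of $T$ greater than $n_k$. Then
\begin{equation}\label{between}
n_k<\tau_k\leq n_{k+1}.
\end{equation}
Indeed, $\tau_k=t_{i+1}$ for some $i$ with $t_i\leq n_k\leq2\ell_k$. If
$i\geq i_0$ then $\tau_k\leq g(2\ell_k)$, and otherwise
$\tau_k\leq t_{i_0}$. In both cases $\tau_k\leq2L_{k+1}\leq n_{k+1}$.

Fix a depth $t=t_r>0$, and let $J>\kappa$ be the least index with
$n_J\geq t$. Choose two letters $\omega,\omega'$ of generation $J$ with
different messages. Let $\x$ carry $\omega$ in all entries of generation
$J$ at all sites of $D_{-t}$, and blanks elsewhere. Define $\x'$ in the
same way from $\omega'$. We regard $\omega$, respectively $\omega'$, as
having been born at every site of time at most $-t$.

Consider any coupling along $T$ started from $\x,\x'$. We first equip it
with auxiliary variables. For each copy and each interval of the schedule,
sample these variables from their conditional law given that copy's two end
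diagonals, using fresh independent randomness. Add those of times up to
$-t_i$ to $\G_{-t_i}$. This does not change the conditional laws in
Definition \ref{def}. It follows that the auxiliary variables of the first
copy in the interval after $-t_i$ have their product law and are
independent of the enlarged $\G_{-t_i}$. In particular the field
$\mathbf U$ of the first copy is i.i.d. We extend it independently to times
at most $-t$, and lineages will refer to this field.

Let $\kappa\leq k<J$ and $v\in Q_k$, and note that $\tau_k\leq t$. By
(\ref{between}), the letters of generation $k+1$ born on
$v-O_{k+1}\subset D_{-n_{k+1}}$, in both copies, are
$\G_{-\tau_k}$-measurable. Each copy receives at $v$ some subfamily of its
own letters. There are at most $4^{\#O_{k+1}}$ pairs of subfamilies, and
each pair determines data $(\lambda,\sigma)$ and $(\lambda',\sigma')$ as in
(\ref{birth}). Call $v$ \emph{unlucky} if, for some pair with
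$\lambda\neq\lambda'$, the auxiliary key $a^k$ of the first copy at $v$ is
a root of
\begin{equation}\label{poly}
f_\lambda-f_{\lambda'}+\sigma-\sigma' .
\end{equation}
These polynomials are nonzero, have degree at most $d_k$, and form a
$\G_{-\tau_k}$-measurable family. The key is uniform and independent of
$\G_{-\tau_k}$, because $|v|=-n_k>-\tau_k$. So $v$ is unlucky with
probability at most $4^{\#O_{k+1}}d_k2^{-k^3}$. By (\ref{small}) and Lemma
\ref{lineage}, with probability at least $1/(4\kappa^2)$ the origin has a
$\kappa$-lineage $(v_k)$ and no site is unlucky.

On this event we prove the following by downward induction on
$k=J,\dots,\kappa$: in the first copy a letter of generation $k$ is born at
$v_k$, while in the second copy no letter of generation $k$ with the same
message is born there. For $k=J$ this holds by the choice of $\x$ and
$\x'$. Assume it for $k+1$. In the first copy, the letter born at $v_{k+1}$
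is received at $v_k$ along the open path of the lineage. When $k+1=J$, this
path picks up $\omega$ where it meets $D_{-t}$, since $0\leq n_J-t<2L_J$.
The lists $\lambda,\lambda'$ received by the two copies at $v_k$ therefore
differ at the index $v_k-v_{k+1}$. Since $U_{v_k}<h_k$, a letter is born at
$v_k$ in the first copy. If the second copy produced the same message, the
common key would be a root of (\ref{poly}), and $v_k$ would be unlucky.
This completes the induction.

The case $k=\kappa$ gives $X_o\neq X'_o$. Since $\kappa$ depends neither on
the depth nor on the coupling, $\beta_T(K)\geq1/(4\kappa^2)$.
\end{proof}

We close the section with the limits of this result. By Proposition
\ref{upper}, the condition $\delta<\delta_0$ is necessary, and so is some
restriction on the growth of the schedule. We do not know whether $E$ can
be taken finite in Theorem \ref{countable}. By \cite[Theorem 1]{Be1}, such
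a kernel could not be exponentially ergodic. Finally, both theorems concern
coupling rather than exact sampling by arbitrary means: the equilibrium
field of Theorem \ref{finite} is sampled directly from i.i.d.\ b.c.'s.

\section{Examples}\label{s5}

In both examples $K$ is the kernel (\ref{kernel}), with
$\varepsilon<\theta(1-\delta)$.

\medskip
\noindent{\bf Example 1.} The failure of coupling persists on an open set
of kernels. An automaton on a finite alphabet is \emph{exponentially
ergodic} if, for some constants $C,c>0$, the law at time $n$ on any finite
set $I$ is within $C\,\#I\,e^{-cn}$ of equilibrium in total variation, for
all initial conditions. By Lemma \ref{exact}, $K$ is exponentially ergodic.
By \cite[Corollary 1]{Be1}, in one dimension and with positive rates this
property is preserved by all sufficiently small perturbations of the
kernel. The finitely many strict inequalities (\ref{sep}) are preserved
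too. Hence every kernel $\tilde K$ on $E$ close enough to $K$ is strictly
positive and exponentially ergodic, and Lemma \ref{lower} gives
$\beta_{T_1}(\tilde K)\geq\theta(1-\delta)-\varepsilon>0$.

\medskip
\noindent{\bf Example 2.} The equilibrium field of $K$ cannot be generated
one diagonal at a time from independent innovations, even if the whole
infinite past may be used. Precisely, there are no independent random
variables $(\xi_n)_{n\leq0}$, with values in any Borel spaces, such that
each $\X_n$ is a measurable function of $(\xi_m)_{m\leq n}$ and has
conditional law $\Phi(\X_{n-1},\cdot)$ given $(\xi_m)_{m<n}$.

Suppose that there were. Replace the $\xi_m$ with $m\leq-r$ by independent
copies, and call the resulting field $\X'$. Then $(\X,\X')$ is a coupling
along $T_1$ of depth $r$. Its two initial diagonals are independent, and
each is i.i.d.\ uniform by Lemma \ref{exact}. Their messages thus agree
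independently at each site, with probability $1/(q(q-1))<\eta$. Lemma
\ref{lower} gives $P(X_o\neq X'_o)\geq\theta(1-\delta)-\varepsilon$ for
every $r$. On the other hand, martingale convergence shows that $X_o$ is a
limit in probability of functions of $(\xi_m)_{-r<m\leq0}$. So
$P(X_o\neq X'_o)\to0$, a contradiction.

In Vershik's terminology (see \cite{CL}), the filtration of the diagonals
is therefore non-standard. This happens although the kernel is strictly
positive, the alphabet is finite, and $\X_n$ is independent of
$(\X_m)_{m\leq n-2}$.

\end{document}
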